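\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Age}{Age}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Betw}{\mathrm{Betw}}
\newcommand{\Cycl}{\mathrm{Cycl}}
\newcommand{\Sep}{\mathrm{Sep}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Endomorphism Monoids of Temporal Languages]{Finiteness Theorems for Endomorphism Monoids of Temporal Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
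A structure is temporal if its relations are first-order definable, without parameters, in $(\Q;<)$. There are five temporal structures up to first-order interdefinability and continuum many up to primitive positive interdefinability. We ask how many there are up to existential positive interdefinability, that is, how many closed transformation monoids contain $\Aut(\Q;<)$.

We prove that the unary operations on $\Q$, total or partial, are well-quasi-ordered by generation over $\Aut(\Q;<)$. It follows that these monoids form a countably infinite lattice with no infinite antichain and no infinite descending chain. Each of them is finitely generated as a closed monoid over $\Aut(\Q;<)$, and each is the endomorphism monoid of a finite language. Moreover, every set of temporal relations has a finite subset that defines all its members by conjunction, disjunction and equality. This extends results of Bodirsky, Chen and Pinsker on equality languages. Up to positive interdefinability, with both quantifiers and equality, there are exactly ten temporal structures. The countability of the monoids fails once a single parameter is allowed.
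\end{abstract}

\maketitle

\section{Introduction}

A classification of constraint problems usually begins by identifying languages that define one another. What is left after this identification depends on the formulas that are allowed. For $\omega$-categorical structures, each of the usual choices corresponds to a kind of symmetry. First-order definitions correspond to automorphisms, existential positive definitions to endomorphisms, and primitive positive definitions to polymorphisms.

This paper is about the middle level for \emph{temporal structures}, whose relations are first-order definable without parameters in $(\Q;<)$. Their endomorphism monoids are the closed submonoids of $\Q^\Q$ that contain $\Aut(\Q;<)$. We call them \emph{temporal monoids}. Little needs to be known about these monoids for the Constraint Satisfaction Problem. A constant endomorphism makes that problem trivial, and Bodirsky and K\'ara~\cite{BK} showed that only five temporal monoids lack one.

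Wrona~\cite{Wrona} pointed out that this shortcut is not available for quantified constraints or for abduction. For his dichotomy for dually-closed languages he examined the non-injective unary operations, and showed that each non-constant one generates one of four operations, called $\mathrm{ic}$, $\mathrm{ci}$, $\mathrm{su}_1$ and $\mathrm{peak}$. This describes the bottom of the lattice of temporal monoids and suggests a question about the rest of it.
\begin{quote}
\emph{How many temporal monoids are there, and can each of them be described by finitely many operations and by finitely many relations?}
\end{quote}
To our knowledge the question has not been considered. The closest results concern three special situations.
\begin{enumerate}
\item Exactly five closed \emph{groups} contain $\Aut(\Q;<)$. This goes back to Frasnay~\cite{Frasnay} and Cameron~\cite{Cameron}. Junker and Ziegler~\cite{JZ} showed that for $(\Q;<,0)$ the number is $116$.
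\item Classes of finite \emph{permutations} that are closed under composition and under taking patterns were described, for large lengths, by Frasnay~\cite{Frasnay} and by Atkinson and Beals~\cite{AB}. Lehtonen~\cite{Lehtonen} refined this description.
\item Bodirsky, Chen and Pinsker~\cite[Theorem~7]{BCP} described the closed monoids that contain \emph{all permutations} of a countable set, that is, the monoids of equality languages. These monoids are countably many, well-quasi-ordered by inclusion, and finitely generated over the symmetric group. The same paper shows that equality structures already have continuum many polymorphism clones.
\end{enumerate}

In the third situation an operation matters only through the sizes of its fibres. Over $(\Q;<)$ it carries much more information. Its fibres may interleave infinitely often, and a step function can encode an arbitrary finite permutation. Permutations form infinite antichains under pattern containment, so one might expect continuum many monoids. For $(\Q;<,0)$ we show that this is what happens (Proposition~\ref{prop:parameter}).

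Our main result is that without parameters it does not: \emph{the unary operations on $\Q$, total or partial, are well-quasi-ordered by generation over $\Aut(\Q;<)$} (Theorem~\ref{thm:wqo}). Thus a finite list like Wrona's exists for every set of unary operations: the set has finitely many members such that each of the others generates one of them. We derive the following answer to the question.
\begin{itemize}
\item Every set of temporal relations has a finite subset that defines all its members by conjunction, disjunction and equality (Theorem~\ref{thm:basis}).
\item The temporal monoids form a countably infinite lattice that is well-quasi-ordered by inclusion. Each is the endomorphism monoid of a finite language, and each is finitely generated as a closed monoid over $\Aut(\Q;<)$ (Theorem~\ref{thm:monoids}).
\end{itemize}
The second statement contains the three properties quoted from~\cite{BCP}. We also show that exactly ten temporal structures remain if definitions may use $\forall,\exists,\wedge,\vee$ and equality (Theorem~\ref{thm:ten}). Apart from this last theorem, the results do not give explicit lists, and we obtain no bounds on the finite sets involved. We do not treat polymorphisms of higher arity.

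The proof has two ingredients. The first extends the results in~(2) to maps that need not be injective. If a map does not generate all permutations of $k$ points, then up to reversal it is cyclically monotone, or it is monotone apart from $O(k^2)$ values at either end. This controls sequences of maps for which $k$ is fixed. When $k$ grows, the later maps can rename boundedly many values at will, but they still have to reproduce the infinite fibres of an earlier map. For this we prove a version of Higman's lemma for words over an infinite alphabet whose letters may be renamed non-injectively.

\subsection{Outline}
Section~\ref{sect:prelim} fixes the terminology, and Section~\ref{sect:known} states the results that we take from the literature. The two ingredients are proved in Sections~\ref{sect:structure} and~\ref{sect:finite}. Section~\ref{sect:class} combines them and draws the consequences.

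\section{Preliminaries}
\label{sect:prelim}

Let $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The entries of a tuple $t$ are $t[1],t[2],\ldots$, and functions act on tuples and words entrywise. Subwords need not be contiguous.

\subsection{Temporal structures and definability}
For $s,t\in\Q^n$ we write $s\sim t$ if some automorphism of $(\Q;<)$ sends $s$ to $t$. A \emph{temporal relation} is a union of $\sim$-classes of $\Q^n$, or equivalently a relation that is first-order definable in $(\Q;<)$. There are finitely many of each arity. A \emph{temporal structure} is $\Q$ with a set of temporal relations. It is a \emph{temporal language} if this set is finite.

Formulas have no parameters, and they may use equality and the empty disjunction. A formula is \emph{positive} if it is built from atomic formulas by $\forall,\exists,\wedge,\vee$. It is \emph{existential positive (ep)} if moreover $\forall$ does not occur, and \emph{quantifier-free positive (qfp)} if no quantifier occurs.

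\subsection{Maps and generation}
A \emph{map} is a function $f\colon D\to\Q$ with $D\subseteq\Q$, and an \emph{operation} is a map with $D=\Q$. The \emph{rank} of $f$ is the size of its image. A function between countable linear orders is regarded as a map by embedding both orders into $\Q$; the choice of embeddings will not matter. A composition $h\circ f$ is defined on $f^{-1}(\dom h)$. A map $f$ \emph{preserves} a relation $R$ if $f(s)\in R$ for all $s\in R$ with entries in $\dom f$. The operations that preserve all relations of $\Gamma$ form the monoid $\End(\Gamma)$.

A \emph{temporal monoid} is a monoid of operations that contains $\Aut(\Q;<)$ and is closed under pointwise convergence, where $\Q$ is discrete. The least temporal monoid containing a set $F$ of operations is denoted by $\langle F\rangle$.

Write $s\to_f t$ if there is $s'\sim s$ with entries in $\dom f$ such that $f(s')\sim t$. For a set $F$ of maps, let $\Rightarrow_F$ be the transitive closure of the union of $\sim$ and all $\to_f$ with $f\in F$. We say that $F$ \emph{generates} a map $g$ if $s\Rightarrow_F g(s)$ for every tuple $s$ over $\dom g$. We write $g\preceq f$ if $\{f\}$ generates $g$. The maps generated by $F$ are closed under composition and restriction. Two maps, or sets of maps, are \emph{equivalent} if they generate each other. The following lemma is standard. Its second part says that for operations this is the notion of generation used in~\cite{BK,Wrona}.

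\begin{lemma}
\label{lem:galois}
Let $F$ be a set of maps, $g$ a map, and $\Gamma$ a temporal structure.
\begin{enumerate}
\item $F$ generates $g$ if and only if $g$ preserves every temporal relation preserved by all members of $F$. In particular, generation is transitive.
\item If $g$ and the members of $F$ are operations, then $F$ generates $g$ if and only if $g\in\langle F\rangle$.
\item If a temporal relation $R$ is preserved by every map that preserves $\Gamma$, then $R$ is qfp-definable in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A temporal relation preserved by $F$ is closed under $\Rightarrow_F$. Conversely, $\{t\mid s\Rightarrow_F t\}$ is a temporal relation that contains $s$ and is preserved by $F$.

(2) Here $s\Rightarrow_F t$ holds exactly when $t=h(s)$ for some composition $h$ of members of $F\cup\Aut(\Q;<)$.

(3) For $s\in R$ let $\phi_s$ be the conjunction of the atomic formulas that $s$ satisfies in $\Gamma$. If $t$ satisfies $\phi_s$, then $s[i]\mapsto t[i]$ is a well-defined map that preserves $\Gamma$, so $t\in R$. Hence $\bigvee_{s\in R}\phi_s$ defines $R$. The conjunctions and the disjunction can be taken finite, since there are finitely many temporal relations of each arity.
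\end{proof}

By (1) and (2), the temporal monoids are exactly the monoids $\End(\Gamma)$ of temporal structures $\Gamma$.

\subsection{Patterns}
Let $x_1<\cdots<x_n$ lie in $\dom f$, where $n\geq0$. The \emph{pattern} of $f$ on these points is the word obtained from $f(x_1)\cdots f(x_n)$ by replacing the $j$-th smallest value by $j$. We also regard it as a map with domain $[n]$, so that the injective patterns are the finite permutations. Let $\Age(f)$ be the set of patterns of $f$, and write $g\sqsubseteq f$ if $\Age(g)\subseteq\Age(f)$.

The relation $\Rightarrow_F$ is retained when coordinates are deleted, repeated or permuted on both sides. Therefore $F$ generates a pattern $p$ of length $n$ if and only if $(1,\ldots,n)\Rightarrow_F(p(1),\ldots,p(n))$, and $F$ generates a map if and only if it generates all its patterns. In particular, $g\sqsubseteq f$ implies $g\preceq f$.

\begin{observation}
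\label{obs:local}
Whether $f$ generates a given pattern of length $k$ depends only on the patterns of $f$ of length at most $k$. The permutations of $[k]$ generated by $f$ form a group $G_k(f)$, namely the subgroup of $S_k$ generated by $\Age(f)\cap S_k$.
\end{observation}

\begin{proof}
The patterns of length at most $k$ determine $\to_f$ on $k$-tuples. Equal entries stay equal under $\to_f$. Hence a chain that ends in an injective tuple consists of injective tuples, and each of its $\to_f$-steps applies a member of $\Age(f)\cap S_k$.
\end{proof}

We call $f$ \emph{$k$-symmetric} if $G_k(f)=S_k$. It is then $j$-symmetric for all $j\leq k$.

\subsection{Special maps}
We write $\id$ for the identity on $\Q$ and $-$ for the operation $x\mapsto-x$. Let $\rho_k$ be the permutation $2\,3\cdots k\,1$ and $\delta_k$ the permutation $k\cdots2\,1$. The powers of $\rho_k$ are the \emph{rotations}. Let $\cyc$ be a permutation of $\Q$ that exchanges the two sides of $\sqrt2$ and is increasing on each. Its patterns are the rotations.

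The \emph{sum} $f\oplus g$ acts as $f$ and as $g$ on disjoint copies of their domains, with the domain and the image of $g$ placed above those of $f$. For tuples, $s\oplus t$ is $s$ followed by a translate of $t$ that lies above all entries of $s$. It is defined up to $\sim$. We call a map $f$
\begin{itemize}
\item \emph{monotone} if it preserves $\leq$;
\item \emph{$K$-almost monotone} if $f=l\oplus m\oplus r$, where $m$ is monotone and $l,r$ have rank at most $K$ (the summands may be empty);
\item \emph{almost monotone} if it is $K$-almost monotone for some $K\in\N$;
\item \emph{cyclic} if for all $x_1<\cdots<x_n$ in its domain there is at most one $i\in[n]$ with $f(x_i)>f(x_{i+1})$, where $x_{n+1}=x_1$. Such an $i$ is a \emph{descent}.
\end{itemize}
On finite chains, cyclic maps are known as orientation-preserving maps~\cite{CH}. Cutting at the descent shows that a cyclic pattern is a cyclic shift of a nondecreasing word. In other words, it is a rotation followed by a monotone map.

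\section{Known Results}
\label{sect:known}

\subsection{Definability and automorphism groups}
Temporal structures are $\omega$-categorical, so the following theorem applies to them. It shows that temporal monoids correspond bijectively to temporal structures up to ep-interdefinability.

\begin{theorem}[{\cite[Proposition~2]{BJ}}]
\label{thm:BJ}
Let $\Gamma$ be a countable $\omega$-categorical structure. A relation is ep-definable in $\Gamma$ if and only if it is preserved by $\End(\Gamma)$. It is positively definable in $\Gamma$ if and only if it is preserved by the surjective members of $\End(\Gamma)$.
\end{theorem}

Let $\Betw(x,y,z)$ say that $x<y<z$ or $z<y<x$. Let $\Cycl(x,y,z)$ say that some cyclic shift of $(x,y,z)$ is strictly increasing. Let $\Sep(x,y,u,v)$ say that the four entries are distinct and exactly one of $u,v$ lies between $x$ and $y$.

\begin{theorem}[\cite{Cameron}, see also \cite{JZ}]
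\label{thm:cameron}
The automorphism groups of temporal structures are the five distinct groups $\Aut(\Q;R)$ with $R\in\{<,\Betw,\Cycl,\Sep,\neq\}$.
\end{theorem}

\subsection{Well-quasi-orders}
A quasi-order is a \emph{well-quasi-order (wqo)} if every sequence $x_1,x_2,\ldots$ has $i<j$ with $x_i\leq x_j$. Every sequence then has an infinite nondecreasing subsequence. Finite unions and finite products of wqos are wqos, and every wqo is a finite union of upward directed subsets; see~\cite{ideal}.

For a quasi-order $X$, let $X^*$ be the set of finite words over $X$, with $u\leq v$ if $u$ is entrywise below a subword of $v$. Higman's lemma~\cite{Higman} says that $X^*$ is a wqo whenever $X$ is. We also need the following consequence of Nash-Williams' theory of better-quasi-orders.

\begin{theorem}[\cite{NW}, see also \cite{Milner}]
\label{thm:bqo}
Let $X$ be built from finite antichains and copies of $(\N;\leq)$ by finitely many products, disjoint unions and applications of $Y\mapsto Y^*$. Then the downward closed subsets of $X$ are well-quasi-ordered by inclusion.
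\end{theorem}

\subsection{Words and permutations}
We write $\varepsilon$ for the empty word.

\begin{theorem}[\cite{Jullien}, see also \cite{ideal}]
\label{thm:jullien}
Let $W$ be a nonempty set of words over a finite alphabet. Suppose that $W$ is closed under subwords and that any two members of $W$ are subwords of a common member. Then $W$ is a concatenation $E_1\cdots E_p$ in which each factor is $\{\varepsilon,a\}$ for a letter $a$, or $B^*$ for a set $B$ of letters.
\end{theorem}

By the Erd\H{o}s--Szekeres theorem~\cite{ES}, a sequence of at least $pq$ distinct numbers has an increasing subsequence of length $p$ or a decreasing one of length $q$. Finally, there is an infinite set of finite permutations none of which is a pattern of another; see for instance~\cite{SB}.

\section{Maps That Do Not Generate All Permutations}
\label{sect:structure}

We first describe the maps that are not $k$-symmetric. For injective maps the possible shapes are those found in~\cite{Frasnay,AB,Lehtonen}. The proof below does not rely on these papers.

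\begin{theorem}
\label{thm:structure}
Let $k\geq3$, and let $f$ be a map that is not $k$-symmetric. Then one of $f$ and $-f$ is cyclic or $81k^2$-almost monotone.
\end{theorem}

\begin{proof}
We may assume that the rank of $f$ exceeds $81k^2$. Call a subset of $\dom f$ \emph{increasing} or \emph{decreasing} if $f$ is strictly so on it. An \emph{inversion} is a decreasing set of size two. By the Erd\H{o}s--Szekeres theorem there is an increasing or decreasing set $A$ of size $9k$. If $A$ is decreasing, then $\delta_k\in G_k(f)$. The members of $\Age(-f)\cap S_k$ are the permutations $\delta_k\pi$ with $\pi\in\Age(f)\cap S_k$, so in this case $-f$ is not $k$-symmetric either. Replacing $f$ by $-f$ if necessary, we assume that $A$ is increasing. Put $G=G_k(f)$ and $\rho=\rho_k$.

\textit{(Case One: $\rho\in G$.)}
We show that $f$ is cyclic. Two descents involve at most four points, and they remain descents when all other points are deleted. So it suffices to show that $f$ is cyclic on each $X\subseteq\dom f$ with $|X|\leq4$.

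Delete from $A$ the at most four points with values in $f(X)$. To each remaining point $a$ assign the pair consisting of the number of elements of $X$ below $a$ and the number of elements of $f(X)$ below $f(a)$. Both numbers are nondecreasing along $A$, so at most nine pairs occur. Hence some set $B\subseteq A$ of size $k-2$ receives a single pair. Every point of $X$ lies above all of $B$ or below all of $B$, and the same holds for $f(X)$ and $f(B)$.

Let $<_1$ be the order on $X$ that lists first the points above $B$ and then the points below $B$, each group in its natural order. Define $<_2$ on $f(X)$ in the same way from $f(B)$. Suppose that $x<_1y$ and $f(y)<_2f(x)$. Let $b_1<\cdots<b_{k-2}$ enumerate $B$. Both
\[
(b_1,\ldots,b_{k-2},x,y)\quad\text{and}\quad(f(b_1),\ldots,f(b_{k-2}),f(y),f(x))
\]
are cyclic shifts of strictly increasing tuples. So the pattern of $f$ on $B\cup\{x,y\}$ has the form $\rho^i\tau\rho^j$, where $\tau$ is the transposition of $k-1$ and $k$. Since $\rho$ and $\tau$ generate $S_k$, this contradicts $G\neq S_k$.

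Thus $f$ is monotone from $<_1$ to $<_2$. List $X$ according to $<_1$, which is a cyclic shift of its natural order. The values form a nondecreasing run above $f(B)$ followed by a nondecreasing run below $f(B)$. If both runs are nonempty, the only descent is the step from the first to the second. Otherwise only the step from the last point to the first can be a descent. Hence $f$ is cyclic on $X$.

\textit{(Case Two: $\rho\notin G$.)}
We prove three claims.

(a) \emph{A point $z$ forms inversions with at most $k-2$ points of any increasing set.} Such points all lie on one side of $z$, since $c<z<c'$ would give $f(c)>f(z)>f(c')$. So $k-1$ of them together with $z$ would have the pattern $\rho$ or $\rho^{-1}$.

(b) \emph{There is no decreasing set of size $2k$.} Suppose that $B$ is one. Then $\delta_k\in G$. Choose $A'\subseteq A$ of size $2k$ with values outside $f(B)$. By (a), at most $2k(k-2)$ pairs in $A'\times B$ are inversions. So some $a\in A'$ forms at most $k-2$ inversions with points of $B$, and therefore forms increasing pairs with at least $k-1$ of them. The argument for (a), applied to $-f$, shows that $\rho$ or $\rho^{-1}$ is a pattern of $-f$. Then $\delta_k\rho$ or $\delta_k\rho^{-1}$ lies in $G$, and so does $\rho$, a contradiction.

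Put $N=6k^2$. By (b) and the Erd\H{o}s--Szekeres theorem, any $N$ points with distinct values contain an increasing set of size $3k$. Call a value of $f$ \emph{low} if fewer than $N$ values of $f$ lie below it, and \emph{high} if fewer than $N$ lie above it. There are at most $N$ values of each kind. No value is both low and high, because the rank exceeds $2N$.

(c) \emph{The two values of an inversion are both low or both high.} Let $x<y$ with $f(x)>f(y)$ be a counterexample. Then $f(x)$ is not low and $f(y)$ is not high. Take an increasing set of size $3k$ with values below $f(x)$. At most one of its points has the value $f(y)$, and by (a) at most $2(k-2)$ form an inversion with $x$ or $y$. Every other point $c$ of the set satisfies $c<x$, and consequently $f(c)<f(y)$. So there is an increasing set of size $k-2$ that lies before $x$ and has its values below $f(y)$. Symmetrically, there is one that lies after $y$ and has its values above $f(x)$. For $i\in[k-1]$, take $i-1$ points of the first set, the points $x$ and $y$, and $k-i-1$ points of the second set. The pattern on these points is the transposition of $i$ and $i+1$. Hence $G=S_k$, a contradiction.

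Let $L$ and $R$ be the preimages of the low and of the high values, and let $M$ be the rest of the domain. Then $f(L)<f(M)<f(R)$. By (c), every inversion lies inside $L$ or inside $R$. So $L<M<R$ and $f$ is monotone on $M$. Thus $f$ is $N$-almost monotone.
\end{proof}

The ends cannot be dispensed with, even for operations of infinite rank. Let $f(x)=-1$ for $x<0$, $f(x)=-2$ for $0\leq x<1$, and $f(x)=x$ for $x\geq1$. Then $G_3(f)$ has two elements, and neither $f$ nor $-f$ is cyclic.

The next observation takes care of the sign in Theorem~\ref{thm:structure}.

\begin{observation}
\label{obs:sign}
If $g$ has infinite rank and is cyclic or almost monotone, then $-g$ is equivalent to $\{-,g\}$.
\end{observation}

\begin{proof}
The sets on which $g$ is strictly decreasing have bounded size. So $g$ is strictly increasing on arbitrarily large finite sets, and every pattern of $-$ is a pattern of $-g$. The rest follows by composition.
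\end{proof}

For fixed $k$, the maps of Theorem~\ref{thm:structure} are well-quasi-ordered even without composition.

\begin{lemma}
\label{lem:tame}
For all $K$ and $k$, each of the following classes is well-quasi-ordered by $\sqsubseteq$:
\begin{enumerate}
\item the maps $f$ such that $f$ or $-f$ is cyclic or $K$-almost monotone;
\item the maps that are not $k$-symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
In (2) we may assume $k\geq3$, so it follows from (1) and Theorem~\ref{thm:structure}. Since $g\sqsubseteq f$ implies $-g\sqsubseteq-f$, it suffices to consider maps that are themselves cyclic or $K$-almost monotone. Their patterns have the same property.

Let $P$ be the set of positive integers with its usual order. For $w=w_1\cdots w_n\in P^*$, let $m_w$ be the nondecreasing word in which each $i\in[n]$ occurs $w_i$ times. Every $K$-almost monotone pattern is the pattern of
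\[
u\oplus m_w\oplus v\qquad\text{for some }(u,w,v)\in[K]^*\times P^*\times[K]^*,
\]
where $[K]$ is treated as an antichain when words are compared. Every cyclic pattern is the pattern of the concatenation
\[
0^a\,m_w\,m'_{w'}\,0^b\qquad\text{for some }(a,w,w',b)\in\N\times P^*\times P^*\times\N,
\]
where $m'_{w'}$ is a translate of $m_{w'}$ with negative entries. Let $X$ be the disjoint union of the two products, and let $\theta(x)$ be the pattern described by $x\in X$. If $x\leq y$, then $\theta(x)\sqsubseteq\theta(y)$. Hence $\theta^{-1}(\Age(f))$ is downward closed in $X$. For the maps under consideration, $\theta^{-1}(\Age(g))\subseteq\theta^{-1}(\Age(f))$ implies $g\sqsubseteq f$, because $\Age(g)$ lies in the image of $\theta$. Now apply Theorem~\ref{thm:bqo}.
\end{proof}

\section{Maps of Finite Rank}
\label{sect:finite}

Lemma~\ref{lem:tame} leaves sequences whose terms are $k$-symmetric for larger and larger $k$. The non-injective terms generate everything on small domains.

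\begin{lemma}
\label{lem:full}
Let $k\geq2$. A non-injective $k$-symmetric map $f$ generates every map whose domain has at most $k$ points.
\end{lemma}

\begin{proof}
Since $G_k(f)$ is nontrivial, $f$ has rank at least $k$. Let $2\leq j\leq k$. Take two points with the same value and $j-2$ further points with new and distinct values. The pattern on these points is a surjection $[j]\to[j-1]$. Composing it with permutations on both sides gives all such surjections. Every pattern of length at most $k$ is a permutation or a composition of these surjections.
\end{proof}

To generate a map with an infinite domain from $f$, we will apply $f$ once and then rename boundedly many values by Lemma~\ref{lem:full}. This requires a statement about words.

A \emph{ranked alphabet} $\Sigma$ is a finite set of symbols, each with an arity in $\N$. A \emph{letter} over $\Sigma$ is an expression $\sigma(a_1,\ldots,a_d)$, where $\sigma\in\Sigma$ has arity $d$ and $a_1,\ldots,a_d\in\Q$. We call the $a_i$ \emph{names}. They need not be distinct, and the order of $\Q$ plays no role here. A \emph{$\Sigma$-word} is a finite sequence of letters. Every function $\varphi\colon\Q\to\Q$ acts on $\Sigma$-words by acting on the names.

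Let $\Sigma_1,\ldots,\Sigma_r$ be ranked alphabets and let $C\subseteq\Q$ be finite. Consider tuples $u=(u_1,\ldots,u_r)$ in which $u_i$ is a $\Sigma_i$-word. Write $u\leq_Cv$ if there is a single function $\varphi\colon\Q\to\Q$, fixing $C$ pointwise, such that $u_i$ is a subword of $\varphi(v_i)$ for all $i$. The function $\varphi$ need not be injective.

\begin{lemma}
\label{lem:renaming}
For all $\Sigma_1,\ldots,\Sigma_r$ and all finite $C$, the relation $\leq_C$ is a wqo.
\end{lemma}

We only need the case $r=1$, $C=\emptyset$, but the induction requires the general form. The greedy factorization in the proof comes from the constructive proofs of Higman's lemma~\cite{dJP,MR}. What has to be added is the treatment of names.

\begin{proof}
Call a ranked alphabet \emph{simpler} than $\Sigma$ if it arises from $\Sigma$ by replacing one symbol by finitely many symbols, possibly none, of smaller arity. Call a list of alphabets \emph{simpler} than another if it arises by replacing one alphabet by finitely many simpler ones. Both relations are well-founded, because the multiset extension of a well-founded order is well-founded~\cite{DM}. We argue by induction on the list, for all $C$ at once.

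Suppose that $u,v^1,v^2,\ldots$ is a sequence in which no term is $\leq_C$ a later one. For each $v=v^n$ run the following procedure. It maintains a set $U$ of names, initially $C$. For $i=1,\ldots,r$ in turn, it reads the letters of $u_i$ from left to right. For the current letter it selects the leftmost letter of $v_i$ that
\begin{itemize}
\item comes after all letters already selected in $v_i$,
\item has the same symbol as the current letter, and
\item has pairwise distinct names, none of which is in $U$.
\end{itemize}
The names of the selected letter are added to $U$. If there is no such letter, the procedure fails and stops.

If the procedure does not fail, then all names in the selected letters are distinct and lie outside $C$. We may send them to the corresponding names of $u$, which gives $u\leq_Cv$. So the procedure fails, say in component $i$ after selecting the letters $x_1,\ldots,x_j$ there. Write
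\[
v_i=w_0\,x_1\,w_1\cdots x_j\,w_j,
\]
and for $0\leq p\leq j$ let $\sigma_p$ be the symbol of the $(p+1)$-st letter of $u_i$. By the choice of leftmost letters, every letter of $w_p$ with symbol $\sigma_p$ has a repeated name or a name in the final set $U$.

The size of $U$ is bounded in terms of $C$ and $u$. Applying to $v^n$ a permutation of $\Q$ that fixes $C$ pointwise does not affect any comparison under $\leq_C$. So we may assume that the sets $U$ for all $n$ lie in one finite set $C'\supseteq C$. Passing to a subsequence, we may also assume that $i$, $j$ and $x_1,\ldots,x_j$ do not depend on $n$.

We now rewrite $w_p$ over a simpler alphabet. Let $d$ be the arity of $\sigma_p$. If $d=0$, then $\sigma_p$ does not occur in $w_p$, and we put $\Sigma'_p=\Sigma_i\setminus\{\sigma_p\}$. If $d>0$, consider the finitely many expressions $\sigma_p(e_1,\ldots,e_d)$ in which each $e_q$ is an element of $C'$ or one of the variables $z_1,\ldots,z_{d-1}$. Regard each expression as a new symbol of arity $d-1$, and let $\Sigma'_p$ be $\Sigma_i$ with $\sigma_p$ replaced by these symbols. A letter with a new symbol is \emph{decoded} by substituting its names for the variables. Other letters are decoded as themselves. Decoding commutes with every $\varphi$ that fixes $C'$ pointwise. A letter of $w_p$ with symbol $\sigma_p$ has at most $d-1$ distinct names outside $C'$. Therefore $w_p$ is the decoding of some $\Sigma'_p$-word $w'_p$.

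Let $\tilde v^n$ be $v^n$ with its $i$-th component replaced by the $j+1$ components $w'_0,\ldots,w'_j$. All these tuples are over the same simpler list of alphabets. By the induction hypothesis there are $m<n$ such that $\tilde v^m\leq_{C'}\tilde v^n$, witnessed by some $\varphi$. This $\varphi$ commutes with decoding and fixes the letters $x_1,\ldots,x_j$. Hence it also witnesses $v^m\leq_Cv^n$, a contradiction.
\end{proof}

We next translate the lemma to maps. It is important that $k$ below does not depend on $j$.

\begin{lemma}
\label{lem:kernel}
Let $f_1,f_2,\ldots$ be maps of finite rank. There are $i$ and $k$ such that, for infinitely many $j$, we have $f_i\sqsubseteq h_j\circ f_j$ for some map $h_j$ whose domain has at most $k$ points.
\end{lemma}

\begin{proof}
For a map $f$ of finite rank, let $W(f)$ be the set of words $f(x_1)\cdots f(x_n)$ with $x_1<\cdots<x_n$ in $\dom f$. Clearly $W(g)\subseteq W(f)$ implies $g\sqsubseteq f$. The set $W(f)$ satisfies the hypotheses of Theorem~\ref{thm:jullien}, since two finite subsets of $\dom f$ lie in their union. Fix a factorization of each $W(f_j)$ as in that theorem. Every factor contains $\varepsilon$, so the concatenation of any subsequence of the factors is contained in $W(f_j)$.

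Suppose first that the sets $B$ in the factors $B^*$ have unbounded size as $j$ varies. Let $i=1$ and let $k$ be the rank of $f_1$. For infinitely many $j$ there is a set $B$ of size $k$ with $B^*\subseteq W(f_j)$. If $h_j$ is a bijection from $B$ to $\im f_1$, then $W(h_j\circ f_j)$ consists of all words over $\im f_1$, and we are done.

Suppose now that these sizes are bounded. Encode a factor $\{\varepsilon,a\}$ by a letter $o(a)$, and a factor $\{a_1,\ldots,a_d\}^*$ by a letter $\sigma_d(a_1,\ldots,a_d)$. The factorization of $W(f_j)$ becomes a word $u_j$ over a ranked alphabet that does not depend on $j$. By Lemma~\ref{lem:renaming} there is $i$ with $u_i\leq_\emptyset u_j$ for infinitely many $j$. Let $k$ be the number of occurrences of names in $u_i$. For each such $j$, choose $\varphi$ and a subword $u'$ of $u_j$ with $\varphi(u')=u_i$. Let $h_j$ be the restriction of $\varphi$ to the at most $k$ names in $u'$. The concatenation of the factors encoded in $u'$ is a subset of $W(f_j)$ that consists of words over $\dom h_j$. Its image under $h_j$ is $W(f_i)$. Hence $W(f_i)\subseteq W(h_j\circ f_j)$.
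\end{proof}

\begin{proposition}
\label{prop:finite}
The maps of finite rank are well-quasi-ordered by $\preceq$.
\end{proposition}

\begin{proof}
Let $f_1,f_2,\ldots$ be such maps. If for some $k$ infinitely many of them are not $k$-symmetric, we apply Lemma~\ref{lem:tame}. So assume that for each $k$ all but finitely many are $k$-symmetric. If some $f_i$ is injective, then its domain is finite, and $f_i\preceq f_j$ for all large $j$.

Otherwise take $i$ and $k\geq2$ as in Lemma~\ref{lem:kernel}. Among the infinitely many $j$ provided by that lemma, choose $j>i$ such that $f_j$ is $k$-symmetric. By Lemma~\ref{lem:full}, the map $f_j$ generates $h_j$. So it generates $h_j\circ f_j$, and hence $f_i$.
\end{proof}

\section{Classification}
\label{sect:class}

\subsection{Unary operations and existential positive definability}
It remains to treat maps of infinite rank. By Theorem~\ref{thm:structure}, the only case that needs more work is that of almost monotone maps, and their ends have finite rank.

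\begin{theorem}
\label{thm:wqo}
The set of all maps, that is, of all total and partial unary operations on $\Q$, is well-quasi-ordered by $\preceq$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:structure}, every map $f$ belongs to one of the following classes.
\begin{enumerate}
\item $f$ has finite rank.
\item $f$ is $k$-symmetric for every $k$.
\item $f$ or $-f$ is cyclic.
\item $f$ has infinite rank and is almost monotone.
\item $-f$ belongs to class (4).
\end{enumerate}
It suffices to show that each class is a wqo. For (1) and (3) this is Proposition~\ref{prop:finite} and Lemma~\ref{lem:tame}. An injective map in (2) generates all injective maps, and a non-injective one generates all maps by Lemma~\ref{lem:full}. So (2) has at most two members up to equivalence.

Let $f=l\oplus m\oplus r$ belong to (4), where $l$ and $r$ have finite ranks $a$ and $b$, and $m$ is monotone of infinite rank. Let $1_n$ denote the identity on $[n]$, and put
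\[
f^{L}=l\oplus\id,\qquad f^{R}=\id\oplus\, r,\qquad f^{M}=1_a\oplus m\oplus1_b.
\]
We have $f^L,f^R\sqsubseteq f$, because $m$ is strictly increasing on an infinite set.

We claim that $f$ also generates $f^M$. Choose one point in every fibre of $l$ and of $r$. This shows that $\pi\oplus m\oplus\tau\sqsubseteq f$ for some $\pi\in S_a$ and $\tau\in S_b$. For each $n$ the permutation $\pi\oplus1_n\oplus\tau$ is a pattern of $f$, so $f$ generates its inverse by Observation~\ref{obs:local}. If $p$ is a pattern of $m$ of length $n$, then $f$ therefore generates
\[
(\pi\oplus p\oplus\tau)\circ(\pi\oplus1_n\oplus\tau)^{-1}=1_a\oplus p\oplus1_b.
\]
Every pattern of $f^M$ is a pattern of one of these maps, which proves the claim.

Conversely, $f^L$, $f^R$ and $f^M$ together generate $f$. Indeed, split an increasing tuple over $\dom f$ as $s_1\oplus s_2\oplus s_3$ according to the three summands. Then
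\begin{align*}
s_1\oplus s_2\oplus s_3&\ \to_{f^L}\ l(s_1)\oplus s_2\oplus s_3\\
&\ \to_{f^R}\ l(s_1)\oplus s_2\oplus r(s_3)\\
&\ \to_{f^M}\ l(s_1)\oplus m(s_2)\oplus r(s_3).
\end{align*}
The last step uses that $l(s_1)$ and $r(s_3)$ have at most $a$ and $b$ distinct entries, respectively.

If $s\to_{l'}t$, then $s\oplus u\to_{l'\oplus\id}t\oplus u$ for every tuple $u$. Hence $l\preceq l'$ implies $l\oplus\id\preceq l'\oplus\id$. By Proposition~\ref{prop:finite}, the maps $f^L$ form a wqo. By symmetry, so do the maps $f^R$. The maps $f^M$ are monotone, so they form a wqo by Lemma~\ref{lem:tame}. Thus any sequence $f_1,f_2,\ldots$ in class (4) has $i<j$ with $f_i^L\preceq f_j^L$, $f_i^R\preceq f_j^R$ and $f_i^M\preceq f_j^M$. Since each $f$ is equivalent to $\{f^L,f^R,f^M\}$, we get $f_i\preceq f_j$.

Finally, if $g\preceq f$ in class (4), then $-g\preceq-f$ by Observation~\ref{obs:sign}. So class (5) is a wqo as well.
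\end{proof}

The first consequence is a finite basis theorem for relations.

\begin{theorem}
\label{thm:basis}
Every set $\Gamma$ of temporal relations has a finite subset $\Gamma_0$ such that every member of $\Gamma$ is definable in $(\Q;\Gamma_0)$ by a quantifier-free positive formula with equality.
\end{theorem}

\begin{proof}
Otherwise there are $R_1,R_2,\ldots\in\Gamma$ such that no $R_n$ is qfp-definable from $R_1,\ldots,R_{n-1}$. By Lemma~\ref{lem:galois}(3), some map $f_n$ preserves $R_1,\ldots,R_{n-1}$ but not $R_n$. For $i<j$, the relation $R_i$ is preserved by $f_j$ and not by $f_i$, so $f_i\not\preceq f_j$. This contradicts Theorem~\ref{thm:wqo}.
\end{proof}

Disjunction is needed here, even if existential quantifiers are offered in its place. Otherwise there would be only countably many equality structures up to primitive positive interdefinability, contrary to~\cite{BCP}. We can now answer the question from the introduction.

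\begin{theorem}
\label{thm:monoids}
The closed submonoids of $\Q^\Q$ that contain $\Aut(\Q;<)$ have the following properties.
\begin{enumerate}
\item Each of them is $\End(\Gamma)$ for a temporal structure $\Gamma$ with finitely many relations.
\item Each of them is a finite union $\langle f_1\rangle\cup\cdots\cup\langle f_p\rangle$, and hence equals $\langle f_1,\ldots,f_p\rangle$.
\item They are well-quasi-ordered by inclusion.
\item Their number is $\aleph_0$. Equivalently, there are exactly $\aleph_0$ temporal structures up to ep-interdefinability.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Every temporal monoid is $\End(\Gamma)$ for some temporal structure $\Gamma$. The finite set $\Gamma_0$ from Theorem~\ref{thm:basis} has the same endomorphisms.

(2) Let $M$ be a temporal monoid. By Theorem~\ref{thm:wqo}, it is a finite union of nonempty sets that are upward directed under $\preceq$. It suffices to find, for each such set $I$, an operation $f\in M$ that generates all members of $I$.

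Let $p_1,p_2,\ldots$ list the patterns of the members of $I$. By directedness there is $g_n\in I$ that generates $p_1,\ldots,p_n$. After passing to a subsequence, each pattern lies in $\Age(g_n)$ either for all large $n$ or for no large $n$. Let $A$ be the set of patterns of the first kind. Consider the first-order theory of a dense linear order without endpoints together with a unary function that has every pattern in $A$ and no other pattern. Each finite part of this theory holds in $(\Q;<,g_n)$ for large $n$. So the theory has a countable model, and by Cantor's theorem we obtain an operation $f$ with $\Age(f)=A$.

Every pattern of $f$ is a pattern of some $g_n$, so $f\in M$ by Lemma~\ref{lem:galois}(2). For each $k$, the operations $f$ and $g_n$ have the same patterns of length at most $k$ once $n$ is large. By Observation~\ref{obs:local}, $f$ generates every $p_i$, and thus every member of $I$.

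(3) Represent each temporal monoid by a word $f_1\cdots f_p$ as in (2). If one such word is below another with respect to $\preceq$, then the first monoid is contained in the second. Apply Theorem~\ref{thm:wqo} and Higman's lemma.

(4) There are countably many temporal languages, so (1) gives the upper bound. If $f$ has finite rank $n$ and $s\Rightarrow_{\{f\}}t$, then $t\sim s$ or $t$ has at most $n$ distinct entries. So $f$ generates no operation of larger finite rank, and operations of different finite ranks generate different monoids.
\end{proof}

It follows that every property of temporal languages that is inherited along ep-definitions can be characterized by finitely many unary operations.

\begin{corollary}
\label{cor:classes}
Let $\mathcal C$ be a class of temporal languages that contains every temporal language ep-definable in one of its members. Then there are finitely many finite sets $F_1,\ldots,F_p$ of operations such that a temporal language $\Gamma$ is in $\mathcal C$ if and only if $F_i\subseteq\End(\Gamma)$ for some $i$. For fixed $\mathcal C$, membership is decidable when relations are given by quantifier-free formulas over $(\Q;<)$.
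\end{corollary}

\begin{proof}
By Theorem~\ref{thm:monoids}(3), there are $\Gamma_1,\ldots,\Gamma_p\in\mathcal C$ such that the monoid of each member of $\mathcal C$ contains some $\End(\Gamma_i)$. By Theorem~\ref{thm:BJ}, $\mathcal C$ consists of the languages that are ep-definable in some $\Gamma_i$. Let $F_i$ be a finite set with $\langle F_i\rangle=\End(\Gamma_i)$. This proves the first claim.

Apply Theorem~\ref{thm:basis} to the set of all relations that are ep-definable in $\Gamma_i$. We obtain a finite language $\Delta_i$ whose qfp-definable relations are exactly these. Whether a given relation is qfp-definable in $\Delta_i$ can be decided by trying the finitely many disjunctive normal forms in its variables.
\end{proof}

\subsection{Adding universal quantifiers}
A surjective operation has no least or greatest value, so the ends in Theorem~\ref{thm:structure} disappear and the classification becomes explicit. We write $\neg R$ for the complement of $R$.

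\begin{theorem}
\label{thm:ten}
Up to interdefinability by positive formulas with equality, there are exactly ten temporal structures. They are $(\Q;R)$ and $(\Q;\neg R)$ for $R\in\{<,\Betw,\Cycl,\Sep,\neq\}$.
\end{theorem}

\begin{proof}
Fix a monotone surjective operation $w$ that is not injective. We claim that every surjective non-injective operation $f$ is equivalent to $H\cup\{w\}$ for some set $H$ of permutations of $\Q$. Call a monotone surjection $[n]\to[n-1]$ a \emph{merge}.

Suppose that $f$ is monotone. A value taken twice has infinitely many values on either side, so all merges are patterns of $f$. Every monotone pattern is a composition of zero or more merges, so $f$ generates all monotone maps. The same holds for $w$, and we take $H=\emptyset$.

Suppose that $f$ is cyclic but not monotone. Choose $x<y$ with $f(x)>f(y)$, and $n-1$ points with distinct values above $f(x)$, where $n\geq2$. The pattern on these $n+1$ points is a nontrivial rotation, so it consists of an increasing run of large values followed by an increasing run of small values. The point $y$ is in the second run and all the others are in the first. Deleting $x$ leaves the pattern $\rho_n$. Hence $f$ generates all rotations, and so it generates $\cyc$. Moreover, $f$ has a pattern of length $n$ and rank $n-1$. This pattern is a rotation followed by a merge, and composing it with rotations on both sides gives all merges of $[n]$. So $f$ generates $w$. Conversely, every pattern of $f$ is a rotation followed by a monotone map. We take $H=\{\cyc\}$.

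Suppose that $f$ is $k$-symmetric for all $k$. Then it generates all maps by Lemma~\ref{lem:full}. Every pattern is a permutation followed by a monotone map, so we let $H$ be the set of all permutations of $\Q$.

In the remaining case, Theorem~\ref{thm:structure} applies. A surjective almost monotone operation is monotone, so $-f$ falls under one of the first two cases. By Observation~\ref{obs:sign}, it suffices to add $-$ to the set $H$ found for $-f$. This proves the claim.

Now let $\Gamma$ be a temporal structure. By Observation~\ref{obs:local}, a permutation of $\Q$ generates its inverse, so the bijective endomorphisms of $\Gamma$ are automorphisms. By the claim, the set of surjective endomorphisms of $\Gamma$ is equivalent to $\Aut(\Gamma)\cup\{w\}$ if $w$ preserves $\Gamma$, and it equals $\Aut(\Gamma)$ otherwise. By Theorem~\ref{thm:BJ}, two temporal structures are therefore positively interdefinable if and only if they have the same automorphisms and $w$ preserves both or neither. Theorem~\ref{thm:cameron} leaves at most ten possibilities.

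Each of the five relations $R$ is nonempty and consists of injective tuples, so $w$ does not preserve it. If $w(s)\in R$, then $w(s)$ is injective, so $s\sim w(s)$ and $s\in R$. Thus $w$ preserves $\neg R$, and all ten possibilities occur.
\end{proof}

\subsection{Adding a parameter}
Theorem~\ref{thm:wqo} depends on the fact that the output of a map can be moved back to any part of its domain. A single parameter prevents this.

\begin{proposition}
\label{prop:parameter}
There are $2^{\aleph_0}$ closed submonoids of $\Q^\Q$ that contain $\Aut(\Q;<,0)$.
\end{proposition}

\begin{proof}
The space $\Q^\Q$ has only $2^{\aleph_0}$ closed subsets. Let $\Pi$ be an infinite set of finite permutations, each of length at least two, none of which is a pattern of another. Let $E$ be the set of strictly increasing operations that fix $0$. For $P\subseteq\Pi$, let $N_P$ be the set of operations $f$ such that
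\begin{itemize}
\item $f(x)\geq0$ for all $x$, and $f(x)=0$ for all $x\geq0$;
\item the restriction of $f$ to the negative rationals has no pattern in $P$.
\end{itemize}
Both sets are closed. Composing a member of $N_P$ with a member of $E$, on either side, gives a member of $N_P$. The composition of two members of $N_P$ is the constant $0$, which lies in $N_P$. Hence $E\cup N_P$ is a closed monoid that contains $\Aut(\Q;<,0)$.

For $\pi\in\Pi$ of length $n$, split the negative rationals into $n$ consecutive intervals. Let $f_\pi$ take the value $\pi(i)$ on the $i$-th interval and the value $0$ elsewhere. On the negative rationals, the injective patterns of $f_\pi$ are the patterns of $\pi$. So $f_\pi\in E\cup N_P$ if and only if $\pi\notin P$, and different sets $P$ give different monoids.
\end{proof}

\end{document}
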